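\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem*{rem}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Estimating a Multivariate Density and its Derivatives\\ without Spurious Violations of Log-Concavity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Call a density estimator on $\R^d$ faithful if, with prescribed probability and without any smoothness assumption, it is log-concave near every point around which the true density is log-concave on a ball of fixed radius. We determine how fast such an estimator can converge, uniformly on a ball near which the log-density has bounded derivatives up to a fixed order $L\ge5$. For $d\ge3$ the minimax rates for the log-density, its gradient and its Hessian, each considered separately, are $n^{-2/(d+3)}$, $n^{-2/(d+5)}$ and $n^{-2/(d+8)}$, however large $L$ is. We also obtain the rates for $d=1,2$, leaving a logarithmic gap for the gradient when $d=2$. The same rates govern the testing of log-concavity against smooth alternatives. The proofs rest on interpolation inequalities for the distance from a smooth function to the cone of concave functions.
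\end{abstract}

\setcounter{tocdepth}{2}
\tableofcontents

\section{Introduction}

Let $X_1,\ldots,X_n$ be a random sample from an unknown density $f$ on $\R^d$, and let $\ell=\log f$. The quantities of interest are $\ell$, its gradient $D\ell$ and its Hessian $D^2\ell$. Errors are measured uniformly on a ball, because uniform errors of derivatives control estimated ridges; see \cite{Genovese,Qiao}.

Str\"ahl, Ziegel and D\"umbgen \cite{SZD} compare several local estimators of these three quantities. A refined moment matching estimator comes out fastest, and the kernel estimator with a nonnegative kernel slowest. They record one point in favour of the latter: its bias can be ignored, since it may be read as an estimator of the smoothed density $f_h=f*K_h$. This is the scale space view of Chaudhuri and Marron \cite{CM}.

That reading is informative about $f$ because certain features of $f_h$ cannot be produced by smoothing. On the line, Gaussian smoothing creates no modes \cite{Silverman}. In higher dimensions it can \cite{CPW}, but another property holds for every $d$: if $f$ and $K$ are log-concave, then so is $f_h$ \cite{Prekopa}. A significant valley or saddle of $\log f_h$ therefore proves that $f$ is not log-concave, whether or not $f$ is smooth. The question left by the comparison in \cite{SZD} is whether a faster method, possibly a very nonlinear one, can offer the same protection.

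We call estimators with this protection \emph{faithful} and determine their optimal rates. The table lists the exponents $a$ in $n^{-a}$, ignoring logarithms. The first three rows are the pointwise rates in \cite{SZD}, and the fourth is classical \cite{Stone}. The last two are proved here, for every $L\ge4$.
\begin{center}
\begin{tabular}{l|ccc}
 & $\ell$ & $D\ell$ & $D^2\ell$\\ \hline
nonnegative kernel & $2/(d+4)$ & $2/(d+6)$ & $2/(d+8)$\\
local log-likelihood & $4/(d+8)$ & $2/(d+6)$ & $2/(d+8)$\\
refined moment matching & $4/(d+8)$ & $3/(d+8)$ & $2/(d+8)$\\
optimal with $L$ derivatives & $L/(2L+d)$ & $(L-1)/(2L+d)$ & $(L-2)/(2L+d)$\\ \hline
optimal faithful, $d=1$ & $4/9$ & $3/9$ & $2/9$\\
optimal faithful, $d\ge2$ & $2/(d+3)$ & $2/(d+5)$ & $2/(d+8)$
\end{tabular}
\end{center}
On the line, the best exponents of \cite{SZD} are exactly the limit for faithful methods. For $d\ge2$, a faithful method can gain one dimension over the nonnegative kernel for $\ell$ and $D\ell$, and no more. For $D^2\ell$ it gains nothing.

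The closest earlier work is univariate. One-sided inference without smoothness assumptions goes back to Donoho \cite{Donoho}. Optimal tests of qualitative hypotheses on the line are studied in \cite{DS,JN,BHL}, and for densities by D\"umbgen and Walther \cite{DW}. Multivariate tests of log-concavity are proposed in \cite{CSS,CS}, and Dunn et al.\ \cite{Dunn} give one that is valid in finite samples. We know of no earlier work which identifies the optimal rates in uniform norms for $d\ge2$, for either the estimation or the testing problem.

Several of our devices are borrowed. A test is selected on one half of the sample and carried out on the other \cite{Cox}. It comes from separating two convex sets, as in \cite{GJN}. The step from approximately concave to concave functions is due to Hyers and Ulam \cite{HU}, and patching by minima follows Richberg \cite{Richberg}. The lower bound for the gradient uses a chain of slightly tilted segments, adapted from a counterexample in martingale transport by Br\"uckerhoff and Juillet \cite{BJ}.

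Section~\ref{sec:est} defines faithfulness and constructs the estimators. Section~\ref{sec:asy} contains the upper and lower bounds. Section~\ref{sec:cone} presents the underlying inequalities for concave functions, which involve no statistics. Proofs are collected in Appendix~\ref{app}.

\section{Faithful Estimation of $f$ and its Derivatives}
\label{sec:est}

\subsection{Preliminaries}

We write $B(x,r)$ for the closed Euclidean ball, $B_r=B(0,r)$, and $|A|$ for Lebesgue measure. For a function $u$ on a ball $A$, let $[u]_{0,A}=\sup_A|u|$. For $j\ge1$, let $[u]_{j,A}$ be the Lipschitz constant of $D^{j-1}u$ on $A$ in operator norm, or $\infty$ if there is none. For $u\in\cC^j(A)$ this equals $\sup_A\|D^ju\|$. Put
\[
\|u\|_{j,A}=\max_{k\le j}\,[u]_{k,A},\qquad
\Delta_j(u;A)=\inf\bigl\{\|u-g\|_{j,A}: g\text{ concave on }A\bigr\}.
\]
In each dimension we fix a smooth function $\chi$ with $1_{B_1}\le\chi\le1_{B_2}$ and a smooth, even probability density $\psi$ supported in $B_1$. Kernels are rescaled as $\psi_R(x)=R^{-d}\psi(x/R)$.

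Estimators are real-valued functions $\hat\ell$ on $B_1$. Their accuracy is assessed on the class
\[
\FF_L(M)=\bigl\{\text{densities }f\text{ on }\R^d:\ \ell\in\cC^L(B_2),\ \|\ell\|_{L,B_2}\le M\bigr\},\qquad L\ge4 .
\]
Its members need not be log-concave, and they are unrestricted outside $B_2$. On this class the errors $\|\hat\ell-\ell\|_{j,B_1}$ and $\|e^{\hat\ell}-f\|_{j,B_1}$ have the same order once either is small, so the results apply to $f$ as well.

\paragraph{Faithfulness.}
Fix a level $\alpha\in(0,1)$ and a resolution $\kappa\in(0,1]$. We say that $f$ is log-concave on a convex set $A$ if $f1_A$ is a log-concave function. An estimator is \emph{faithful} if it satisfies the first of the following conditions.
\begin{itemize}
\item[(F)] For every density $f$ on $\R^d$, the following holds with probability at least $1-\alpha$: simultaneously for all $x\in B_1$ such that $f$ is log-concave on $B(x,\kappa)$, the function $\hat\ell$ is concave on a neighbourhood of $x$ in $B_1$.
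\item[(F0)] For every log-concave density $f$ on $\R^d$, the function $\hat\ell$ is concave on $B_1$ with probability at least $1-\alpha$.
\end{itemize}
A locally concave function on a convex set is concave, so (F) implies (F0). The upper bounds are attained under (F), and the lower bounds need only (F0).

\paragraph{The Gaussian kernel.}
Let $\Sigma_h(x)$ be the covariance matrix of the density proportional to $z\mapsto e^{-\|z\|^2/2}f(x+hz)$. For the Gaussian kernel, $D^2\log f_h=h^{-2}(\Sigma_h-I)$. The local log-likelihood and local Hyv\"arinen score estimators of $D^2\ell$ in \cite{SZD} have the population version $h^{-2}(I-\Sigma_h^{-1})$. Both matrices are negative semidefinite when $f$ is log-concave. Conditions (F) and (F0) ask for this behaviour from an estimator itself rather than from its population version.

\paragraph{Rates.}
For $0<\eta\le1$ let $\lambda=\lambda(\eta)=\log(e/\eta)$ and
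\[
\Psi_0(\eta)=\begin{cases}\eta^{8/9},&d=1,\\ \eta^{4/5}\lambda^{3/5},&d=2,\\ \eta^{4/(d+3)},&d\ge3,\end{cases}
\qquad
\Psi_1(\eta)=\begin{cases}\eta^{4/(d+5)},&d\ne2,\\ \eta^{4/7}\lambda^{3/7},&d=2,\end{cases}
\qquad
\Psi_2(\eta)=\eta^{4/(d+8)}.
\]
Let $\Psi_j^-=\Psi_j$, except that $\Psi_1^-(\eta)=\eta^{4/7}$ if $d=2$. We set
\[
\gamma_{n,j}=\Psi_j(n^{-1/2}),\qquad \gamma_{n,j}^-=\Psi_j^-(n^{-1/2}),\qquad
\eps_{n,j}=\Bigl(\frac{\log n}{n}\Bigr)^{(L-j)/(2L+d)} .
\]

For the rest of this section fix $j\in\{0,1,2\}$, $L$ and $M$. The construction applies for $n\ge n_0$, where $n_0$ depends only on $d,L,M,\alpha,\kappa$. For smaller $n$ we take $\hat\ell=0$.

\subsection{Two Kernel Estimators}

The first half of the sample provides a pilot estimator. Let $G$ be a smooth kernel supported in $B_1$, with integral one and vanishing moments of orders $1,\ldots,L-1$. Moment matching gives such a kernel as $\psi$ times a polynomial. Let $\tilde f$ be the resulting kernel estimator with bandwidth $b=(\log n/n)^{1/(2L+d)}$. On $B_{3/2}$ put $\tilde\ell=\log\tilde f$ if $\tilde f>0$ there, and $\tilde\ell=0$ otherwise. Finally, replace $\tilde\ell$ by the first element within distance $1/n$ in a fixed dense sequence in $\cC^2(B_{3/2})$. This rounding makes all later choices measurable.

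The second half, of size $n'\ge n/3$, provides the kernel estimator $\hat f_h$ with the log-concave kernel $K=1_{B_1}/|B_1|$ and bandwidth $h=\gamma_{n,j}^{1/2}$. Its mean is $f_h=f*K_h$. In every case the definition of $\gamma_{n,j}$ gives
\begin{equation}\label{eq:h}
(nh^d)^{-1}\le h^{3+j}.
\end{equation}

\begin{lem}\label{lem:pilot}
There is a constant $C_1=C_1(d,L,M)$ such that, for $f\in\FF_L(M)$ and $h\le1/4$,
\[
[\log f_h]_{4,B_{3/2}}\le C_1,\qquad \|\log f_h-\ell\|_{2,B_{3/2}}\le C_1h^2 .
\]
Moreover, with probability tending to one uniformly in $f\in\FF_L(M)$,
\[
\|\tilde\ell-\ell\|_{j,B_{3/2}}\le C_1\eps_{n,j}\qquad\text{and}\qquad \inf_{B_{3/2}}\hat f_h\ge c_0:=2^{-d-1}e^{-M}.
\]
\end{lem}

\subsection{Local Tests of Log-Concavity}

Let $s=\kappa/4$ and assume $h\le s$. Choose $x_1,\ldots,x_N\in B_1$ such that the balls $B(x_i,s/4)$ cover $B_1$, and put $U_i=B(x_i,s)$ and $W_i=B(x_i,2s)$. We test the hypotheses
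\[
H_i:\quad f\text{ is log-concave on }B(x_i,3s).
\]
In $L^2(W_i)$, consider the cone $\mathcal K_i$ of bounded concave functions and the convex sets
\begin{align*}
\mathcal S_i&=\bigl\{u\in\cC^4(W_i): [u]_{4,W_i}\le C_1,\ \|u-\tilde\ell\|_{j,W_i}\le C_1(\eps_{n,j}+h^2)\bigr\},\\
\mathcal N_i&=\bigl\{v_1+v_2:\ \|v_1\|_{L^2}<n^{-1/2},\ \|v_2\|_{L^\infty}\le h^{3+j}\bigr\}.
\end{align*}
The first contains the plausible candidates for $\log f_h$, and the second describes the noise in linear functionals of $\log\hat f_h$. Let
\[
q_i=\inf\bigl\{q>0:\mathcal S_i\cap(\mathcal K_i+q\mathcal N_i)\ne\emptyset\bigr\}.
\]
If $\mathcal S_i$ is empty or $q_i=0$, we accept $H_i$. Otherwise $\mathcal S_i$ is disjoint from the open convex set $\mathcal K_i+(q_i/2)\mathcal N_i$. Since $\mathcal K_i$ is a cone, the separation theorem yields a nonzero $\phi_i\in L^2(W_i)$ with
\begin{equation}\label{eq:sep}
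\langle\phi_i,g\rangle\le0\quad(g\in\mathcal K_i),\qquad
\langle\phi_i,u\rangle\ge\frac{q_i}{2}\,\nu(\phi_i)\quad(u\in\mathcal S_i),
\end{equation}
where $\nu(\phi)=n^{-1/2}\|\phi\|_{L^2}+h^{3+j}\|\phi\|_{L^1}$. We reject $H_i$ if
\[
\inf_{W_i}\hat f_h\ge c_0\qquad\text{and}\qquad\langle\phi_i,\log\hat f_h\rangle>q_\alpha\,\nu(\phi_i).
\]

\begin{lem}\label{lem:test}
There is a constant $C_2=C_2(d,M)\ge1$ such that, with $q_\alpha=C_2N/\alpha$ and $n\ge n_0$, the following statements hold conditionally on the first half of the sample.
\begin{itemize}
\item[(a)] For any density satisfying $H_i$, the probability of rejecting $H_i$ is at most $\alpha/N$.
\item[(b)] Let $f\in\FF_L(M)$, $\log f_h\in\mathcal S_i$ and $q_i\ge q\ge4q_\alpha$. Then the probability that $H_i$ is accepted and $\inf_{W_i}\hat f_h\ge c_0$ is at most $4C_2/q$.
\end{itemize}
\end{lem}

The smoothness assumption is used only to choose $\phi_i$. If it is wrong, the test may lose power, but it keeps its level.

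\subsection{The Estimator}

Put $\delta=1/n+\max\{\Delta_j(\tilde\ell;U_i):H_i\text{ accepted}\}$, with $\max\emptyset=0$. For $j=2$, define
\[
\hat\ell(x)=\tilde\ell(x)-\delta\|x\|^2/2 .
\]
For $j\le1$, let $g_i=\tilde\ell$ if $H_i$ is rejected. Otherwise let $g_i$ be a concave function on $U_i$ with $\|g_i-\tilde\ell\|_{j,U_i}\le\delta$. With $\chi_i(x)=1-\chi(3(x-x_i)/s)$ and $C_\chi=14\sup\|D^2\chi\|$, define
\begin{equation}\label{eq:est}
\hat\ell(x)=\min_{i:\,x\in U_i}\bigl(g_i(x)+3\delta\chi_i(x)\bigr)-C_\chi\delta s^{-2}\|x\|^2 .
\end{equation}

\section{Asymptotic Properties}
\label{sec:asy}

Throughout this section $d\ge1$, $L\ge4$, $j\in\{0,1,2\}$, $\alpha$ and $\kappa$ are fixed.

\subsection{Upper Bounds}

\begin{thm}[Rates attained by faithful estimators]\label{thm:upper}
For each $M$, the estimator of Section~\ref{sec:est} satisfies (F) for every $n$. There is a constant $C=C(d,L,M,\alpha,\kappa)$ such that for all $q\ge C$,
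\[
\limsup_{n\to\infty}\ \sup_{f\in\FF_L(M)}\PP_f\Bigl(\|\hat\ell-\ell\|_{j,B_1}>C(q\gamma_{n,j}+\eps_{n,j})\Bigr)\le\frac Cq .
\]
\end{thm}

\subsection{Lower Bounds}

\begin{thm}[Limits for faithful estimators]\label{thm:lower}
There are constants $M_0=M_0(d,L)$ and $c=c(d,L,\alpha)>0$ with the following property. For all large $n$ there is a density $f\in\FF_L(M_0)$ at which every estimator obeying (F0) satisfies
\[
\PP_f\bigl([\hat\ell-\ell]_{j,B_1}\ge c\,\gamma^-_{n,j}\bigr)\ge\frac{1-\alpha}{2}.
\]
\end{thm}

\paragraph{Rates of convergence.}
Let $M\ge M_0$ and $L\ge5$. Then $\eps_{n,j}=o(\gamma_{n,j})$, so the minimax rates in probability among faithful estimators are
\begin{center}
\begin{tabular}{l|ccc}
 & $\ell$ & $D\ell$ & $D^2\ell$\\ \hline
$d=1$ & $n^{-4/9}$ & $n^{-1/3}$ & $n^{-2/9}$\\
$d=2$ & $n^{-2/5}(\log n)^{3/5}$ & between $n^{-2/7}$ and $n^{-2/7}(\log n)^{3/7}$ & $n^{-1/5}$\\
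$d\ge3$ & $n^{-2/(d+3)}$ & $n^{-2/(d+5)}$ & $n^{-2/(d+8)}$
\end{tabular}
\end{center}
For $L=4$, the smoothness assumed in \cite{SZD}, the two theorems give the same rates up to logarithmic factors.

\begin{rem}
Unless $(d,j)=(2,0)$, the densities in Theorem~\ref{thm:lower} belong to one finite-dimensional exponential family on $B_2$, with smooth sufficient statistics and bounded parameters. Faithfulness thus imposes these rates even on a model in which maximum likelihood converges at rate $n^{-1/2}$.
\end{rem}

\begin{rem}
It matters that (F0) carries no smoothness bound. If it were required only within $\FF_L(M)$, one could replace $\tilde\ell$ by a nearby concave function whenever $\Delta_j(\tilde\ell;B_1)\le C_1\eps_{n,j}$, and keep the rate $\eps_{n,j}$. A reported valley would then be only as credible as the assumed values of $L$ and $M$.
\end{rem}

\subsection{Testing Log-Concavity}

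\begin{cor}\label{cor:test}
Let $L\ge5$, $M\ge M_0$ and $\epsilon>0$, and let the null hypothesis consist of all log-concave densities on $\R^d$. There are constants $c,C>0$ such that for all large $n$:
\begin{itemize}
\item[(a)] some test of level $\alpha$ has power at least $1-\epsilon$ at every $f\in\FF_L(M)$ with $\Delta_j(\ell;B_1)\ge C\gamma_{n,j}$;
\item[(b)] every test of level $\alpha$ has power at most $\alpha+\epsilon$ at some $f\in\FF_L(M)$ with $\Delta_j(\ell;B_1)\ge c\gamma^-_{n,j}$.
\end{itemize}
\end{cor}

\subsection{Conclusions}

The choice described in \cite{SZD}, between fast rates and a bias that may be ignored, cannot be avoided in dimension $d\ge2$. No faithful estimator attains the gradient rate $n^{-3/(d+8)}$ of refined moment matching in uniform norm over $\FF_L(M_0)$. For $d\ge3$ the same is true of the density rate $n^{-4/(d+8)}$. For the Hessian, the exponent of the nonnegative kernel is already the best faithful one in every dimension.

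Our estimators depend on $j$, $L$ and $M$, and they are designed to establish rates rather than for computation. We do not know whether one faithful estimator can be optimal for all three values of $j$, or whether the factor $(\log n)^{3/7}$ is needed.

\section{Distance to the Cone of Concave Functions}
\label{sec:cone}

A sample of size $n$ cannot reliably distinguish bounded log-densities whose $L^2$-distance is much smaller than $n^{-1/2}$. So the deterministic question is how far a smooth function can be from concavity in a uniform norm, given that it is close to some concave function in $L^2$. The Gagliardo--Nirenberg inequality does not answer this, because the concave function need not be smooth.

\begin{thm}[Interpolation inequalities]\label{thm:GN}
There are constants $C,\eta_0>0$, depending only on $d$, with the following property. Let $j\in\{0,1,2\}$, $0<\eta\le\eta_0$ and $u\in\cC^4(B_2)$ with $[u]_{4,B_2}\le1$. Suppose that, almost everywhere on $B_2$,
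\begin{equation}\label{eq:dec}
u=g+v_1+v_2,\qquad g\text{ concave},\quad\|v_1\|_{L^2(B_2)}\le\eta,\quad\|v_2\|_{L^\infty(B_2)}\le\tau,
\end{equation}
where $\tau\le\Psi_j(\eta)^{(3+j)/2}$. Then $\Delta_j(u;B_1)\le C\Psi_j(\eta)$.
\end{thm}

The case $v_2=0$ is the main one. The extra term absorbs the nonlinearity of the logarithm in Lemma~\ref{lem:test}.

\begin{thm}[Extremal functions]\label{thm:ex}
Let $L\ge4$ and $j\in\{0,1,2\}$. There are constants $c,C>0$, depending only on $d$ and $L$, such that for all small $\eta>0$ there are smooth functions $u_0,u_1$ on $B_2$ with $u_0$ concave,
\[
\|u_0\|_{0,B_2}\le C,\qquad\|u_1\|_{L,B_2}\le C,\qquad\|u_1-u_0\|_{L^2(B_2)}\le\eta,
\]
and $[u_1-g]_{j,B_1}\ge c\Psi_j^-(\eta)$ for every concave function $g$ on $B_1$.
\end{thm}

\paragraph{Three shapes.}
For $d\ge3$, each extremal function has positive curvature of order $\rho^2$ on a set of thickness $\rho$, and $\Delta_j(u_1;B_1)$ is of order $\rho^2$. The examples differ in the $L^2$-cost of removing this curvature.
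\begin{itemize}
\item For the Hessian the set is a ball, and $\eta^2\asymp\rho^{d+8}$.
\item For the function itself it is a tube of unit length with the curvature along its axis, and $\eta^2\asymp\rho^{d+3}$.
\item For the gradient it is again a tube, but the direction of positive curvature is tilted against the axis by the angle $\sqrt\rho$. A small transversal correction now restores concavity, so that $\eta^2\asymp\rho^{d+5}$, while the effect on the gradient still accumulates along the whole tube.
\end{itemize}
For $d=2$, tubes of all lengths are equally costly for $j=0$. Superposing them produces the logarithm in $\Psi_0$.

\begin{thebibliography}{99}
\bibitem{BHL} Y.~Baraud, S.~Huet and B.~Laurent. Testing convex hypotheses on the mean of a Gaussian vector. Application to testing qualitative hypotheses on a regression function. \emph{Ann. Statist.} 33:214--257, 2005.
\bibitem{BJ} M.~Br\"uckerhoff and N.~Juillet. Instability of martingale optimal transport in dimension $d\ge2$. \emph{Electron. Commun. Probab.} 27, 2022.
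\bibitem{CPW} M.~\'A. Carreira-Perpi\~n\'an and C.~K.~I. Williams. On the number of modes of a Gaussian mixture. In \emph{Scale Space Methods in Computer Vision}, Springer, 2003.
\bibitem{CM} P.~Chaudhuri and J.~S. Marron. SiZer for exploration of structures in curves. \emph{J. Amer. Statist. Assoc.} 94:807--823, 1999.
\bibitem{CS} Y.~Chen and R.~J. Samworth. Smoothed log-concave maximum likelihood estimation with applications. \emph{Statist. Sinica} 23:1373--1398, 2013.
\bibitem{Cox} D.~R. Cox. A note on data-splitting for the evaluation of significance levels. \emph{Biometrika} 62:441--444, 1975.
\bibitem{CSS} M.~Cule, R.~Samworth and M.~Stewart. Maximum likelihood estimation of a multi-dimensional log-concave density. \emph{J. R. Stat. Soc. B} 72:545--607, 2010.
\bibitem{Donoho} D.~L. Donoho. One-sided inference about functionals of a density. \emph{Ann. Statist.} 16:1390--1420, 1988.
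\bibitem{DS} L.~D\"umbgen and V.~G. Spokoiny. Multiscale testing of qualitative hypotheses. \emph{Ann. Statist.} 29:124--152, 2001.
\bibitem{DW} L.~D\"umbgen and G.~Walther. Multiscale inference about a density. \emph{Ann. Statist.} 36:1758--1785, 2008.
\bibitem{Dunn} R.~Dunn, A.~Gangrade, L.~Wasserman and A.~Ramdas. Universal inference meets random projections: a scalable test for log-concavity. arXiv:2111.09254, 2021.
\bibitem{Genovese} C.~R. Genovese, M.~Perone-Pacifico, I.~Verdinelli and L.~Wasserman. Nonparametric ridge estimation. \emph{Ann. Statist.} 42:1511--1545, 2014.
\bibitem{GJN} A.~Goldenshluger, A.~Juditsky and A.~Nemirovski. Hypothesis testing by convex optimization. \emph{Electron. J. Stat.} 9:1645--1712, 2015.
\bibitem{HU} D.~H. Hyers and S.~M. Ulam. Approximately convex functions. \emph{Proc. Amer. Math. Soc.} 3:821--828, 1952.
\bibitem{JN} A.~Juditsky and A.~Nemirovski. On nonparametric tests of positivity/monotonicity/convexity. \emph{Ann. Statist.} 30:498--527, 2002.
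\bibitem{Prekopa} A.~Pr\'ekopa. On logarithmic concave measures and functions. \emph{Acta Sci. Math. (Szeged)} 34:335--343, 1973.
\bibitem{Qiao} W.~Qiao. Stable density ridges: consistency and convergence of subspace constrained mean shift. arXiv:2608.05112, 2026.
\bibitem{Richberg} R.~Richberg. Stetige streng pseudokonvexe Funktionen. \emph{Math. Ann.} 175:257--286, 1968.
\bibitem{Silverman} B.~W. Silverman. Using kernel density estimates to investigate multimodality. \emph{J. R. Stat. Soc. B} 43:97--99, 1981.
\bibitem{Stone} C.~J. Stone. Optimal rates of convergence for nonparametric estimators. \emph{Ann. Statist.} 8:1348--1360, 1980.
\bibitem{SZD} C.~Str\"ahl, J.~F. Ziegel and L.~D\"umbgen. Local estimation of a multivariate density and its derivatives. arXiv:1812.09322, 2018.
\end{thebibliography}

\appendix
\section{Appendix: Proofs and Auxiliary Results}
\label{app}

The letters $c$ and $C$ denote positive constants which may change from line to line. They depend only on the parameters named in the statement being proved. For symmetric matrices, $\preceq$ is the semidefinite order.

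\subsection{Patching by Minima}

\begin{lem}\label{lem:glue}
Let $U_i=B(x_i,s)$ be finitely many balls such that the balls $B(x_i,s/4)$ cover $B_1$. Let $e_i:U_i\to\R$, and let $\delta_i\ge\sup|e_k|$ whenever $U_k\cap U_i\ne\emptyset$. Put
\[
\tilde e_i(x)=e_i(x)+3\delta_i\bigl(1-\chi(3(x-x_i)/s)\bigr),\qquad e(x)=\min_{i:\,x\in U_i}\tilde e_i(x).
\]
Then on a neighbourhood of any $x\in B_1$ we have $e=\min_{i\in I(x)}\tilde e_i$, where $I(x)=\{i:\|x-x_i\|\le3s/4\}$.
\end{lem}

\begin{proof}
Choose $k$ with $\|x-x_k\|\le s/4$, and let $\|x'-x\|<s/12$. Then $x'\in U_i$ for all $i\in I(x)$, and $\tilde e_k(x')=e_k(x')$. If $i\notin I(x)$ and $x'\in U_i$, then $\|x'-x_i\|>2s/3$, so $\tilde e_i(x')\ge2\delta_i\ge\tilde e_k(x')$.
\end{proof}

\subsection{Interpolation Inequalities}

Throughout this subsection $[u]_{4,B_2}\le1$ and \eqref{eq:dec} holds with $0<\eta\le1$. We write $v=u-g$, so that
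\begin{equation}\label{eq:pair}
\Bigl|\int\phi v\Bigr|\le\eta\|\phi\|_{L^2}+\tau\|\phi\|_{L^1}
\end{equation}
for all $\phi$ supported in $B_2$. Since $\psi$ is even, Taylor's formula gives
\begin{equation}\label{eq:moll}
\|D^2u(x)-(\psi_R*D^2u)(x)\|\le R^2\qquad\text{if }B(x,R)\subset B_2 .
\end{equation}

\begin{proof}[\bf Proof of Theorem~\ref{thm:GN} for $j=2$]
Let $R=\eta^{2/(d+8)}\le1$. The function $\psi_R*g$ is concave on $B_1$. By \eqref{eq:pair} and \eqref{eq:moll}, for arbitrary $\tau\ge0$,
\begin{equation}\label{eq:hess}
D^2u\preceq C\bigl(R^2+\eta R^{-2-d/2}+\tau R^{-2}\bigr)I\preceq C\bigl(R^2+\tau R^{-2}\bigr)I\qquad\text{on }B_1 .
\end{equation}
If $\tau\le R^5$, then $u-CR^2\|\cdot\|^2$ is concave on $B_1$. Since $R^2=\Psi_2(\eta)$, this proves the claim.
\end{proof}

The case $j=0$ follows from the next lemma, because $\Psi_0(\eta)^{1/2}\lambda(\eta)$ is bounded.

\begin{lem}\label{lem:zero}
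For $0<\eta\le1$ and $\tau\ge0$, we have $\Delta_0(u;B_1)\le C\bigl(\Psi_0(\eta)+\tau\lambda(\eta)\bigr)$.
\end{lem}

\begin{proof}
\textbf{Step 1 (decomposition into scales).}
Take a segment in $B_1$. Choose orthonormal coordinates $(t,y)\in\R\times\R^{d-1}$ in which it is $[0,4a]\times\{0\}$, where $0<a\le1/2$. For a function on $[0,4a]$, let $\mu_r(z)$ be its average over $[z,z+r]$. Consider the linear functionals
\begin{align*}
\Gamma_r(z)&=\mu_r(z)-2\mu_r(z+r)+\mu_r(z+2r),\\
\Phi_r&=\tfrac32\mu_r(0)-\tfrac12\mu_r(r)-\mu_r(2a-r)-\mu_r(2a)+\tfrac32\mu_r(4a-r)-\tfrac12\mu_r(4a-2r).
\end{align*}
The functional $\Gamma_r(z)$ is nonpositive on concave functions. On a $\cC^2$ function it equals $r^2$ times a weighted average of the second derivative. Using $2\mu_{2r}(z)=\mu_r(z)+\mu_r(z+r)$, one checks that $\Phi_a=\frac32\Gamma_a(0)+\frac32\Gamma_a(a)$ and, for $r\le a/2$,
\begin{align*}
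\Phi_r-\Phi_{2r}={}&\tfrac34\Gamma_r(0)+\tfrac14\Gamma_r(r)+\tfrac12\Gamma_r(2a-2r)+\tfrac12\Gamma_r(2a-r)\\
&+\tfrac14\Gamma_r(4a-4r)+\tfrac34\Gamma_r(4a-3r).
\end{align*}
Put $r_k=2^{-k}a$. Summing these identities and letting $r\to0$ gives
\begin{equation}\label{eq:scales}
u(0,0)-2u(2a,0)+u(4a,0)=\sum_{k\ge0}E_k\,u(\cdot,0).
\end{equation}
Here each $E_k$ is a nonnegative combination, of total weight $3$, of at most six functionals $\Gamma_{r_k}(z)$.

\textbf{Step 2 (bounds at each scale).}
Let $R=\eta^{2/(d+8)}$. By \eqref{eq:hess}, the terms with $r_k<R$ contribute at most $C(R^4+\tau)$, and $R^4\le\Psi_0(\eta)$. At most $C\lambda$ indices remain, and the sums below run over these.

Suppose $d\ge2$. For a width $w_k\le1$, let $\bar u_k(t)$, $\bar g_k(t)$ and $\bar v_k(t)$ be the averages of $u$, $g$ and $v$ over $\{t\}\times\{\|y\|\le w_k\}$. Then $\bar g_k$ is concave, and $|\bar u_k''-\partial_t^2u(\cdot,0)|\le w_k^2$ by Taylor's formula. Hence
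\[
E_k\,u(\cdot,0)\le3r_k^2w_k^2+E_k\bar v_k=3r_k^2w_k^2+\int\phi_kv .
\]
The function $\phi_k$ is supported in a union $T_k$ of at most six cylinders of length $3r_k$ and radius $w_k$. It satisfies $|\phi_k|\le C/(r_kw_k^{d-1})$ and $\|\phi_k\|_{L^1}\le12$. By \eqref{eq:pair}, the remaining part of \eqref{eq:scales} is at most
\begin{equation}\label{eq:sum}
3\sum_kr_k^2w_k^2+\eta\Bigl\|\sum_k\phi_k\Bigr\|_{L^2}+C\tau\lambda .
\end{equation}
For $d=1$ no transversal average is taken, and the same bound holds without the first term. We estimate the first two terms in three cases.

If $d=1$, they are at most $C\eta\sum_kr_k^{-1/2}\le C\eta R^{-1/2}=C\eta^{8/9}$.

If $d\ge3$, take $w_k=(\eta r_k^{-5/2})^{2/(d+3)}\le R$. Then
\[
\eta\|\phi_k\|_{L^2}\le Cr_k^2w_k^2=C\eta^{4/(d+3)}r_k^{2(d-2)/(d+3)},
\]
and these terms sum to at most $C\eta^{4/(d+3)}$.

If $d=2$, take $w_k=\zeta/r_k$ with $\zeta=(\eta^2/\lambda)^{1/5}\le R^2$, so that $w_k\le R$. Then $|\phi_k|\le C/\zeta$, and for $k\le l$ we have $|T_k\cap T_l|\le Cr_lw_k=C\zeta2^{k-l}$. Therefore $\|\sum_k\phi_k\|_{L^2}^2\le C\lambda/\zeta$. Both terms are at most $C\lambda\zeta^2=C\eta^{4/5}\lambda^{3/5}$.

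Thus, with $\delta=C(\Psi_0(\eta)+\tau\lambda)$,
\begin{equation}\label{eq:mid}
u(x)+u(x')-2u\bigl((x+x')/2\bigr)\le\delta\qquad\text{for all }x,x'\in B_1 .
\end{equation}

\textbf{Step 3 (the concave envelope).}
On any segment in $B_1$, let $Q$ be the affine interpolant of $u$ at the endpoints, minus $u$. Let $z$ maximize $Q$, and let $x$ be a nearest endpoint. By \eqref{eq:mid}, $2Q(z)\le\delta+Q(2z-x)\le\delta+Q(z)$, so $Q\le\delta$. By induction, Jensen's inequality for $m$ points holds for $u$ up to an error $(m-1)\delta$. By Carath\'eodory's theorem in $\R^{d+1}$, the concave envelope $u^*$ of $u$ on $B_1$ is a supremum over convex combinations of $d+2$ points. Hence $0\le u^*-u\le(d+1)\delta$.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:GN} for $j=1$ and $d=1$]
With $R=\eta^{2/9}$ we have $\Psi_1(\eta)=R^3$ and $\tau\le R^6$. By \eqref{eq:hess}, $u''\le CR^2$ on $[-1,1]$. We claim that $u'(x')-u'(x)\le CR^3$ for $-1\le x<x'\le1$. This is clear if $x'-x\le2R$. Otherwise the bound on $u''$ gives
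\[
u'(x')-u'(x)\le(\psi_R*u)'(x'-R)-(\psi_R*u)'(x+R)+CR^3 .
\]
The contribution of $g$ to the right-hand side is nonpositive. That of $v$ is at most $C(\eta R^{-3/2}+\tau/R)\le CR^3$ by \eqref{eq:pair}, which proves the claim. So $x\mapsto\max_{[x,1]}u'$ is nonincreasing and within $CR^3$ of $u'$. Its primitive with value $u(0)$ at $0$ is the required concave function.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:GN} for $j=1$ and $d\ge2$]
Let $\Lambda=\lambda(\eta)^{3/5}$ if $d=2$, and $\Lambda=1$ otherwise. Put $\rho=\Psi_1(\eta)^{1/2}$ and $\sigma=\sqrt\rho$. Then
\[
\eta^2=\sigma^{2d+10}\Lambda^{-(d+3)/2},\qquad\tau\le\sigma^8 .
\]
Take $\eta_0$ so small that $\sigma\le1/4$ and $\sigma^2\lambda(\eta)\le1$.

\textbf{Step 1 (localization).}
Let $\{x_i\}$ be a maximal $\sigma/4$-separated subset of $B_1$, and let $U_i=B(x_i,\sigma)$. Define
\[
\eta_i=\|v_1\|_{L^2(B(x_i,4\sigma))},\qquad
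m_i=\max\Bigl\{1,\Bigl(\frac{\eta_i^2}{\sigma\eta^2}\Bigr)^{2/(d+3)}\Bigr\},\qquad
m_i^*=\max_{k:\,U_k\cap U_i\ne\emptyset}m_k .
\]
Then $m_i^*\le1/\sigma$. The balls have bounded overlap, so $\sum_i\eta_i^2\le C\eta^2$. Since $(d+3)/2\ge2$, it follows that
\begin{equation}\label{eq:few}
\sum_{i:\,m_i^*>1}(m_i^*)^2\le C\sum_{k:\,m_k>1}m_k^{(d+3)/2}\le\frac C\sigma .
\end{equation}

\textbf{Step 2 (local approximation).}
The function $z\mapsto(2\sigma)^{-4}u(x_i+2\sigma z)$ on $B_2$ has fourth derivative bounded by one. It satisfies \eqref{eq:dec} with $\tau'=\sigma^4$ and
\[
\eta'^{\,2}=\eta^2\sigma^{-d-7}m_i^{(d+3)/2}=\bigl(\sigma^2m_i/\Lambda\bigr)^{(d+3)/2}.
\]
Here $\eta\le\eta'\le1$, so $\lambda(\eta')\le\lambda(\eta)$. Hence $\Psi_0(\eta')\le\sigma^2m_i$ and $\tau'\lambda(\eta')\le\sigma^2$. Lemma~\ref{lem:zero} provides a concave function $g_i$ on $B(x_i,2\sigma)$ with $|g_i-u|\le C\sigma^6m_i=C\rho^3m_i$.

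Let $R_i=\rho m_i\le\sigma$, and put $e_i=\psi_{R_i}*(g_i-u)$ on $U_i$. Then
\[
|e_i|\le C\rho^3m_i,\qquad\|De_i\|\le C\rho^2,\qquad D^2(u+e_i)\preceq\rho^2m_i^2\,I .
\]
The last bound follows from \eqref{eq:moll} and the concavity of $\psi_{R_i}*g_i$.

\textbf{Step 3 (patching).}
Apply Lemma~\ref{lem:glue} with $s=\sigma$ and $\delta_i=C\rho^3m_i^*$. We have $\delta_i/\sigma\le C\rho^2$ and $\delta_i/\sigma^2=C\rho^2m_i^*$. Therefore
\[
\|\tilde e_i\|_{1,U_i}\le C\rho^2,\qquad D^2(u+\tilde e_i)\preceq C\rho^2(m_i^*)^2I\quad\text{on }U_i .
\]
The patched function $e$ is locally a minimum of finitely many $\tilde e_i$, so $\|e\|_{1,B_1}\le C\rho^2$.

\textbf{Step 4 (a convex correction).}
Define
\[
H(x)=\|x\|^2+\sigma\sum_{i:\,m_i^*>1}(m_i^*)^2\sqrt{\sigma^2+\|x-x_i\|^2}.
\]
Each square root is convex and $1$-Lipschitz, and its Hessian is at least $2^{-3/2}\sigma^{-1}I$ on $U_i$. Thus $D^2H\succeq2^{-3/2}(m_i^*)^2I$ on $U_i$ for every $i$, while $\|H\|_{1,B_1}\le C$ by \eqref{eq:few}. For a large constant $C'$, each function $u+\tilde e_i-C'\rho^2H$ is concave on $U_i$. So $u+e-C'\rho^2H$ is locally a minimum of concave functions, and hence concave on $B_1$. It differs from $u$ by at most $C\rho^2=C\Psi_1(\eta)$ in the norm $\|\cdot\|_{1,B_1}$.
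\end{proof}

\subsection{Extremal Functions}

\begin{proof}[\bf Proof of Theorem~\ref{thm:ex}]
Write $x=(t,y)\in\R\times\R^{d-1}$, and let $\mathbf e$ be the first basis vector of $\R^{d-1}$. For $d=1$ all terms involving $y$ are omitted. Let $p(t)=1-t^2/8$, so that $1/2\le p\le1$ and $|p'|\le1/2$ on $[-2,2]$. Fix functions $a_1,a_2$ with $a_1'=p^{-2}$ and $a_2''=p^{-3}$. For $0\le\theta\le1$ put
\[
F_\theta(t,y)=-\frac{\|y\|^2}{2p(t)}+\theta y_1a_1(t)-\theta^2a_2(t),\qquad V(t,y)=\frac{p'(t)y+\theta\mathbf e}{p(t)} .
\]
Then $\|V-\theta\mathbf e/p\|\le\|y\|$. Differentiation gives
\[
\partial_y^2F_\theta=-I/p,\qquad\partial_t\partial_yF_\theta=V/p,\qquad\partial_t^2F_\theta=-\|V\|^2/p-\|y\|^2/(8p^2).
\]
So the second derivative in the direction $(a,z)$ is
\begin{equation}\label{eq:form}
D^2F_\theta[(a,z)]=-\frac{\|z-aV\|^2}{p}-\frac{a^2\|y\|^2}{8p^2}.
\end{equation}
It follows that $F_\theta+\omega$ is concave on $B_2$ if, at every point,
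\begin{equation}\label{eq:crit}
\|\omega_{yy}\|\le\tfrac12,\qquad D^2\omega[(1,V)]+2\|\omega_{ty}+\omega_{yy}V\|^2\le\|y\|^2/8 .
\end{equation}
To see this, write $z=aV+z'$. The mixed term $2a\,z'^\top(\omega_{ty}+\omega_{yy}V)$ of $D^2\omega[(a,z)]$ is at most $\|z'\|^2/2+2a^2\|\omega_{ty}+\omega_{yy}V\|^2$, and \eqref{eq:form} absorbs all terms.

In each example $A$ is a large constant, and $\rho$ is small depending on $A$. The constants $C$ used to verify \eqref{eq:crit} do not depend on $A$.

\textbf{A ball ($j=2$, or $d=1$).}
Take $\theta=0$ and
\[
u_1=F_0-t^4+\rho^2t^2/2,\qquad u_0=u_1-(\rho^2t^2/2)\,\chi\bigl(x/(A\rho)\bigr).
\]
Then $\omega=u_0-F_0=-t^4+\omega_1$, where $\omega_1$ vanishes on $B_{A\rho}$ and $\|D^2\omega_1\|\le C\rho^2$ everywhere. Condition \eqref{eq:crit} is clear on $B_{A\rho}$. Elsewhere it follows from $C\rho^2\le12t^2+\|y\|^2/8$, which holds for large $A$. Moreover, $\|u_1-u_0\|_{L^2}^2\le C\rho^{d+8}$.

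On the axis $y=0$ we have $\partial_t^2u_1\ge\rho^2/2$ for $|t|\le r:=\rho/5$. For concave $g$, the second difference of $u_1-g$ at the points $t=-r,0,r$ of the axis is therefore at least $\rho^2r^2/2$. It is also at most $4r^j[u_1-g]_{j,B_1}$. Hence $[u_1-g]_{j,B_1}\ge c\rho^{4-j}$. Now take $\rho=c\eta^{2/(d+8)}$.

\textbf{Tubes ($j=0$, $d\ge2$).}
Take $\theta=0$. Let $J=1$ if $d\ge3$, and $J=\lfloor(2/L)\log_2(1/\rho)\rfloor$ if $d=2$. With $w_k=A2^k\rho$, put
\[
u_1=F_0+\rho^2\sum_{k=0}^{J-1}\chi(2^{k+2}t),\qquad
u_0=F_0+\omega,\qquad\omega=\rho^2\sum_{k=0}^{J-1}\chi(2^{k+2}t)\bigl(1-\chi(y/w_k)\bigr).
\]
The choice of $J$ keeps $\|u_1\|_{L,B_2}$ bounded. Only indices with $w_k<\|y\|$ contribute to the derivatives of $\omega$, and at most one index contributes to those involving $y$. Therefore
\[
|\omega_{tt}|\le C\|y\|^2/A^2,\qquad\|\omega_{ty}\|\le C\|y\|/A^2,\qquad\|\omega_{yy}\|\le C/A^2 .
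\]
Since $\|V\|\le\|y\|$, condition \eqref{eq:crit} holds for large $A$. At the points $t=0,1/2,1$ of the axis, $u_1$ takes the values $J\rho^2,0,0$. So $[u_1-g]_{0,B_1}\ge J\rho^2/4$ for all concave $g$.

If $d\ge3$, then $\|u_1-u_0\|_{L^2}^2\le C\rho^{d+3}$, and we take $\rho=c\eta^{2/(d+3)}$. If $d=2$, the $k$-th term of $u_1-u_0$ is supported in a rectangle with sides $2^{-k}$ and $4w_k$. The $k$-th and $l$-th rectangles share an area of at most $C\rho2^{-|k-l|}$, so $\|u_1-u_0\|_{L^2}^2\le C\rho^5J$. We take $\rho=c(\eta^2/\lambda)^{1/5}$. Then $J\asymp\lambda$ and $J\rho^2\asymp\eta^{4/5}\lambda^{3/5}$.

\textbf{A tube with tilted curvature ($j=1$, $d\ge2$).}
Take $\theta=\sqrt\rho$ and
\[
u_1=F_\theta+\rho^2t^2/2,\qquad u_0=u_1-\rho y_1^2\,\chi\bigl(y/(A\rho)\bigr).
\]
For $\omega=u_0-F_\theta$ we have $\omega_{tt}=\rho^2$, $\omega_{ty}=0$ and $\|\omega_{yy}\|\le C\rho$. The matrix $\omega_{yy}$ vanishes unless $\|y\|\le2A\rho$, and on that set $\|V\|\le3\theta$ and $V_1\ge0.9\,\theta$. If $\|y\|\le A\rho$, the left-hand side of the second inequality in \eqref{eq:crit} is at most $\rho^2-2\rho V_1^2+C\rho^3<0$. Otherwise it is at most $C\rho^2\le\|y\|^2/8$ for large $A$. So $u_0$ is concave, and $\|u_1-u_0\|_{L^2}^2\le C\rho^{d+5}$.

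Let $g$ be concave, and suppose that $e=u_1-g$ has Lipschitz constant $\beta<\infty$ on $B_1$. Let $r=\epsilon\theta$ with a small constant $\epsilon>0$. For $0\le t\le1/2$ consider the direction $\xi=(1,V(t,0))$. On the segment from $(t,0)-r\xi$ to $(t,0)+r\xi$ we have $\|y\|\le2\epsilon\rho$ and $\|V-V(t,0)\|\le C\epsilon\rho$. By \eqref{eq:form}, $D^2u_1[\xi]\ge\rho^2/2$ on this segment if $\epsilon$ is small. Consequently,
\[
e\bigl((t,0)+r\xi\bigr)-2e(t,0)+e\bigl((t,0)-r\xi\bigr)\ge\rho^2r^2/2 .
\]
The two endpoints lie within $2r\theta=2r^2/\epsilon$ of $(t\pm r,0)$, so
\[
e(t+r,0)-2e(t,0)+e(t-r,0)\ge r^2\bigl(\rho^2/2-4\beta/\epsilon\bigr).
\]
Sum this over $t=0,r,\ldots,(m-1)r$ with $m=\lceil1/(2r)\rceil$. The left-hand sides telescope to at most $2\beta r$. If $\beta\le\epsilon\rho^2/16$, this gives $2\beta\ge mr\rho^2/4\ge\rho^2/8$. In either case $\beta\ge c\rho^2$. Now take $\rho=c\eta^{2/(d+5)}$.

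In all three examples $u_1$ is bounded in $\cC^L(B_2)$ and $\sup|u_1-u_0|\to0$, which gives the remaining bounds.
\end{proof}

\subsection{Upper Bounds}

\begin{proof}[\bf Proof of Lemma~\ref{lem:pilot}]
We have $f\ge e^{-M}$ on $B_2$ and $\|f\|_{L,B_2}\le C$. The same bounds hold for $f_h$ on $B_{3/2}$. Since $K$ is even, $\|f_h-f\|_{2,B_{3/2}}\le Ch^2$. The chain rule gives the two deterministic claims.

For $k\le2$, Taylor's formula bounds the bias of $D^k\tilde f$ by $Cb^{L-k}$. Apply Bernstein's inequality and a union bound on a grid of mesh $n^{-3}$. With probability tending to one uniformly in $f$, the stochastic error on the grid is at most
\[
C\sqrt{\log n/(nb^{d+2k})}=Cb^{L-k}.
\]
This extends to $B_{3/2}$, because $D^k\tilde f$ and its mean are Lipschitz with constant $Cb^{-d-3}\le Cn$. Taking logarithms gives the claim on $\tilde\ell$.

Finally, cover $B_{3/2}$ by $O(h^{-d})$ balls of radius $h/2$ with centres in $B_{3/2}$. Every ball $B(x,h)$ with $x\in B_{3/2}$ contains one of them. By Chernoff's inequality, all of them contain at least half their expected number of observations, except with probability $Ch^{-d}\exp(-cnh^d)$. This tends to zero by \eqref{eq:h}, and off the exceptional event $\hat f_h\ge c_0$ on $B_{3/2}$.
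\end{proof}

\begin{proof}[\bf Proof of Lemma~\ref{lem:test}]
Write $\phi=\phi_i$, extended by zero outside $W_i$, and $\mathcal E=\{\inf_{W_i}\hat f_h\ge c_0\}$. We first show that for any density with $f_h\ge c_0/2$ on $W_i$,
\begin{equation}\label{eq:dev}
\Ex\Bigl(1_{\mathcal E}\,\bigl|\langle\phi,\log\hat f_h-\log f_h\rangle\bigr|\Bigr)\le C_2\,\nu(\phi).
\end{equation}
Let $Z=\hat f_h/f_h-1$. Then $\langle\phi,Z\rangle$ is the centred sample mean of $K_h*(\phi/f_h)$. By Jensen's inequality and the symmetry of $K$,
\[
\Ex\langle\phi,Z\rangle^2\le\frac1{n'}\int\bigl(K_h*(\phi^2/f_h^2)\bigr)f=\frac1{n'}\int_{W_i}\frac{\phi^2}{f_h}\le\frac{2\|\phi\|_{L^2}^2}{c_0n'} .
\]
On $\mathcal E$ we have
\[
0\le Z-\log(1+Z)\le\frac{Z^2}{1+Z}\le\frac{(\hat f_h-f_h)^2}{c_0f_h}.
\]
Since $\operatorname{Var}\hat f_h\le f_h/(n'|B_h|)$, the right-hand side has mean at most $C/(nh^d)\le Ch^{3+j}$ by \eqref{eq:h}. This proves \eqref{eq:dev}.

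(a) Under $H_i$, the function $f_h$ agrees on $W_i$ with the convolution of two log-concave functions. It is therefore log-concave on $W_i$ by Pr\'ekopa's theorem \cite{Prekopa}. It is also bounded by $1/|B_h|$. If $f_h\ge c_0/2$ on $W_i$, then $\log f_h\in\mathcal K_i$, so $\langle\phi,\log f_h\rangle\le0$ by \eqref{eq:sep}. By \eqref{eq:dev} and Markov's inequality, the rejection probability is at most $C_2/q_\alpha=\alpha/N$.

Otherwise $f_h(x)<c_0/2$ at some $x\in W_i$. Rejection requires $\hat f_h(x)\ge c_0$. By Chebyshev's inequality this has probability at most $2/(c_0n'|B_h|)$, which is at most $\alpha/N$ for $n\ge n_0$.

(b) Here $f_h\ge e^{-M}\ge c_0$ on $W_i$, and $\langle\phi,\log f_h\rangle\ge(q/2)\nu(\phi)$ by \eqref{eq:sep}. On $\mathcal E$, acceptance therefore requires a deviation of at least $(q/4)\nu(\phi)$. Apply \eqref{eq:dev} and Markov's inequality.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:upper}]
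\textbf{Faithfulness.}
We may assume $n\ge n_0$. By Lemma~\ref{lem:test}(a), with probability at least $1-\alpha$ no true hypothesis $H_i$ is rejected. Suppose this event occurs, and let $f$ be log-concave on $B(x,\kappa)$ with $x\in B_1$. If $x\in U_i$, then $B(x_i,3s)\subset B(x,\kappa)$, so $H_i$ is true and accepted.

For $j\le1$, apply Lemma~\ref{lem:glue} with $e_i=g_i-\tilde\ell$ and $\delta_i=\delta$. Near $x$, the estimator \eqref{eq:est} is a minimum of functions $g_i+3\delta\chi_i-C_\chi\delta s^{-2}\|\cdot\|^2$ with $H_i$ accepted. These are concave by the choice of $C_\chi$. For $j=2$, second differences show that $D^2\tilde\ell\preceq\Delta_2(\tilde\ell;U_i)I\preceq\delta I$ on each accepted $U_i$. The point $x$ is interior to one of them. This proves (F).

\textbf{Accuracy.}
Let $f\in\FF_L(M)$ and $q\ge4q_\alpha$. By Lemmas~\ref{lem:pilot} and~\ref{lem:test}(b), the following holds with probability at least $1-4NC_2/q-o(1)$, uniformly in $f$: the pilot bound of Lemma~\ref{lem:pilot} is valid, $\log f_h\in\mathcal S_i$ for all $i$, and $q_i<q$ for all accepted $H_i$.

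For an accepted $H_i$, choose $u\in\mathcal S_i\cap(\mathcal K_i+q\mathcal N_i)$. For a large constant $C'$, the function $z\mapsto u(x_i+sz)/(C'q)$ on $B_2$ satisfies the assumptions of Theorem~\ref{thm:GN} with $\eta=n^{-1/2}$ and $\tau=h^{3+j}=\Psi_j(\eta)^{(3+j)/2}$. Hence $\Delta_j(u;U_i)\le Cq\gamma_{n,j}$. By the definition of $\mathcal S_i$, and since $h^2=\gamma_{n,j}$, it follows that
\[
\delta\le C(q\gamma_{n,j}+\eps_{n,j}).
\]
Finally $\|\hat\ell-\tilde\ell\|_{j,B_1}\le C\delta$. This is immediate for $j=2$, and follows from Lemma~\ref{lem:glue} for $j\le1$. The pilot bound completes the proof.
\end{proof}

\subsection{Lower Bounds and Testing}

\begin{proof}[\bf Proof of Theorem~\ref{thm:lower}]
Take $u_0,u_1$ from Theorem~\ref{thm:ex} with $\eta=c_1n^{-1/2}$, and let $f_k$ be the density proportional to $e^{u_k}1_{B_2}$. Then $f_0$ is log-concave on $\R^d$, and $f_1\in\FF_L(M_0)$ for a suitable $M_0(d,L)$. Since $u_0$ and $u_1$ are uniformly bounded, $\|\sqrt{f_1}-\sqrt{f_0}\|_{L^2}\le C\eta$. The total variation distance between the two laws of the sample is therefore at most
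\begin{equation}\label{eq:tv}
\sqrt n\,\|\sqrt{f_1}-\sqrt{f_0}\|_{L^2}\le Cc_1 .
\end{equation}
Choose $c_1$ with $Cc_1\le(1-\alpha)/2$. By (F0) applied to $f_0$, the estimator is concave on $B_1$ with $\PP_{f_1}$-probability at least $(1-\alpha)/2$. On that event, Theorem~\ref{thm:ex} gives
\[
[\hat\ell-\log f_1]_{j,B_1}\ge c\Psi_j^-(c_1n^{-1/2})\ge c\gamma_{n,j}^- . \qedhere
\]
\end{proof}

\begin{proof}[\bf Proof of Corollary~\ref{cor:test}]
For (a), reject when the estimator of Theorem~\ref{thm:upper} is not concave on $B_1$. This test has level $\alpha$ by (F0). If it accepts, then $\|\hat\ell-\ell\|_{j,B_1}\ge\Delta_j(\ell;B_1)$. The power bound thus follows from Theorem~\ref{thm:upper} and $\eps_{n,j}=o(\gamma_{n,j})$. For (b), use the densities $f_0,f_1$ of the preceding proof, with $Cc_1\le\epsilon$ in \eqref{eq:tv}.
\end{proof}

\end{document}
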